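\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}
\newcommand{\tg}{\widetilde g}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf The likelihood ratio of the higher order statistics: a criterion for asymptotic normality, all limit laws and the rate of convergence\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction.}

When the quantity of interest is the probability of a very large insurance claim or flood, competing models have to be compared on the largest observations alone. The theory of contiguity (Roussas (1972), Le Cam (1986)) reduces the question of how close two distinguishable models can be to the limit law of their likelihood ratio. In this paper we determine that law.

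Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of a sample with density $f$ and tail function $\oF$, and let $g$ be an alternative density with tail function $\oG$. Throughout, $k=k_n$ is an \emph{arbitrary} sequence with $k\to\infty$ and $k/n\to0$. We write $Q=X_{(n-k)}$ and $\Lambda_n=\ln(n/k)$, and $a_n$ is the smallest solution of $\oF(a_n)=k/n$. Put
\begin{equation}\label{R}
R_n=\prod_{i=0}^{k-1}\frac{g(X_{(n-i)})/\oG(Q)}{f(X_{(n-i)})/\oF(Q)},\qquad R_n^*=R_nT_n,
\end{equation}
where $T_n$ is the likelihood ratio of the single statistic $Q$, and $R_n=0$ if $\oG(Q)=0$. Thus $R_n$ is the likelihood ratio of the $k$ largest observations given $Q$, and $R_n^*$ is the joint likelihood ratio of the $k+1$ largest. Probabilities are computed under $f$.

Rodionov (2016) studied $R_n$ for a family $f(x,\theta)=\exp(-S(x,\theta))$, with $f=f(\cdot,\gamma)$, $g=f(\cdot,\gamma+t_n)$ and
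\begin{equation}\label{step}
t_n=\frac{u}{\sqrt k}\,\frac{S_x(a_n,\gamma)}{S_{x\theta}(a_n,\gamma)}
\end{equation}
(subscripts denote partial derivatives). His main theorem gives
\begin{equation}\label{normal}
\ln R_n\xrightarrow{d}N(-u^2/2,\,u^2)
\end{equation}
for $k\sim\Lambda_n^{c}$ with $0<c<2$. Its conditions A1--A3 require $S$ to grow faster than $x^{1+\epsilon}$ and restrict its derivatives up to the fourth order. His second theorem, under conditions B1--B4, concerns heavier tails and $k\sim n^c$, and contains an additional centring term. The basic examples are the Weibull, normal, Gumbel-type, log-Weibull and log-normal families, for which, up to a normalizing constant,
\begin{equation}\label{five}
S=x^\theta,\quad \frac{x^2}{2\theta},\quad e^{\theta x}-\theta x,\quad(\ln x)^\theta,\quad \ln x+\frac{(\ln x)^2}{2\theta}.
\end{equation}
Here $\theta>0$, and $\theta>1$ in the fourth case. A journal treatment of the problem is Rodionov (2018b). Our comparisons refer to the 2016 text.

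We strengthen (\ref{normal}) as follows. Theorem 1 is a necessary and sufficient condition for (\ref{normal}), and for its analogue for $R_n^*$. It assumes nothing about the two densities and nothing further about $k$. Theorem 2 lists all the limit laws that can occur. Theorem 3 makes the criterion explicit for smooth families and gives a sharp rate of convergence. In particular, (\ref{normal}) holds for the families (\ref{five}) with every $k$ and with no centring. Theorem 4 covers any number of parameters.

For independent observations the conditions for a normal limit go back to Le Cam; see Oosterhoff and van Zwet (1979). The general limits for infinitesimal arrays are infinitely divisible; see Janssen, Milbrodt and Strasser (1985). We take Hellinger transforms and their canonical measures from that theory. The new feature here is the random threshold: it produces mixtures of such laws, and we have to show that a proper mixture is never normal. For extremes, Janssen and Marohn (1994) obtained Poisson limit experiments. Local asymptotic normality was proved near generalized Pareto laws by Falk (1995) and Drees (2001), and for certain Pareto-type and Weibull-type alternatives by Beirlant, Bouquiaux and Werker (2006). Falk (1998) characterized the parametric models in which the number of exceedances of a non-random level carries all the information. Consistent tests for separated classes of tails were developed in Rodionov (2018a, 2024) and Kogut and Rodionov (2021).

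\section{Main results.}

First let $f$ and $g$ be any probability densities on the line. Both may depend on $n$. The threshold $Q$ fluctuates on the scale described by
\[
Z_n=\frac{n\oF(Q)-k}{\sqrt k},\qquad a_n(z)=\inf\{x:\ n\oF(x)\le k+z\sqrt k\},
\]
so that $a_n=a_n(0)$ and $Q=a_n(Z_n)$ a.s. Put
\[
c_n=\oG(a_n)/\oF(a_n),\qquad \tau_n=\sqrt k\,(1-c_n),\qquad \tg=g/c_n,
\]
with $\tg=0$ if $c_n=0$. Define finite measures on $[-\infty,+\infty]$ by
\[
K_{n,z}(A)=4n\int_{a_n(z)}^\infty\bigl(\sqrt{\tg}-\sqrt f\bigr)^2\,\mathbf 1\{\ln(\tg/f)\in A\}\,dx .
\]
They are non-decreasing in $z$. We write $\|K\|$ for the total mass of $K$ and $K(\chi)$ for $\int\chi\,dK$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\begin{theorem}
The convergence (\ref{normal}) holds if and only if, for all $z\in\mathbb R$ and $\epsilon>0$,
\begin{equation}\label{crit}
\|K_{n,z}\|\to u^2,\qquad K_{n,z}\{\lambda:|\lambda|>\epsilon\}\to0 .
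\end{equation}
The convergence $\ln R_n^*\xrightarrow{d}N(-u^2/2,u^2)$ holds if and only if (\ref{crit}) holds with $\tau_n^2+\|K_{n,z}\|$ in place of $\|K_{n,z}\|$.
\end{theorem}

To describe the other limits, let
\[
\chi_s(\lambda)=\frac{se^\lambda+1-s-e^{s\lambda}}{4(e^{\lambda/2}-1)^2},\qquad \chi_s(0)=\frac{s(1-s)}2 .
\]
For $0<s<1$ this function is continuous on $[-\infty,+\infty]$, with $\chi_s(-\infty)=(1-s)/4$ and $\chi_s(+\infty)=s/4$. It is concave in $s$, with $\chi_0=\chi_1=0$ on $\mathbb R$ and $\chi_{1/2}=1/8$. Hence $0\le\chi_s\le1/4$ for $0<s<1$, and $\chi_s\le0$ on $\mathbb R$ for all other $s$. For a real $\tau$ and a non-decreasing family of finite measures $(K_z)_{z\in\mathbb R}$ put
\begin{equation}\label{Psi}
\Psi(s)=\int_{-\infty}^\infty\exp\Bigl\{s\tau z-\frac{s\tau^2}2-K_z(\chi_s)\Bigr\}\varphi(z)\,dz .
\end{equation}

\begin{theorem}
Fix the null densities $f$ and the sequence $k$. A probability law $\mu$ on $\mathbb R$ is the limit law of $\ln R_n^*$ for some sequence of alternatives if and only if
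\[
\int e^{sx}\mu(dx)=\Psi(s),\qquad 0<s<1,
\]
for some real $\tau$ and some non-decreasing family of finite measures $K_z$ on $(-\infty,+\infty]$. The limit laws of $\ln R_n$ are exactly those obtained with $\tau=0$.
\end{theorem}

\begin{remark}\rm
It is not enough to check (\ref{crit}) at $z=0$. Let $g=(1+k^{-1/4})f$ on $(a_n(2),a_n(3/2))$, $g=(1-k^{-1/4})f$ on $(a_n(3/2),a_n(1))$, and $g=f$ elsewhere. Then $K_{n,0}=0$, but $K_{n,z}$ converges weakly to $v(z)\delta_0$, where $v(z)=\min\{(z-1)^+,1\}$. By Lemmas 2 and 5 below, the limit of $\ln R_n$ is the mixture of the laws $N(-v(z)/2,v(z))$ with weight $\varphi(z)$.
\end{remark}

The scheme of the proof is as follows. A monotonicity argument shows that tightness of $\ln R_n$ bounds every $K_{n,z}$ (Lemma 3). This bound alone determines the conditional moments of $R_n$ and the behaviour of $T_n$ (Lemma 4), and (\ref{Psi}) follows by compactness (Lemma 5). If the limit is normal, we continue (\ref{Psi}) to all real $s$. Its growth at infinity then forces $K_z$ to sit at the origin and to be constant in $z$.

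\medskip
Now let $f=f(\cdot,\gamma)$ and $g=f(\cdot,\theta_n)$, where $f(x,\theta)=\exp(-S(x,\theta))$ for $x\ge x_0$ and $\theta\in\Theta$. The point $\gamma\in\Theta$ is fixed and the sequence $\theta_n\in\Theta$ is arbitrary. We use two conditions on $[x_0,\infty)\times\Theta$.
\begin{enumerate}
\item[\bf C1] $S$ is twice continuously differentiable in $x$, $S_x>0$, and $S_{xx}/S_x^2\to0$ as $x\to\infty$, uniformly in $\theta$.
\item[\bf C2] $\Theta$ is an interval, $S$ is three times continuously differentiable, $S_{x\theta}\ne0$, and $S_{xx\theta}/(S_xS_{x\theta})\to0$ as $x\to\infty$, uniformly in $\theta$.
\end{enumerate}
Let $a_n'=a_n(\sqrt k)$, so that $\oF(a_n')=2k/n$. Let $\eps_n$ be the supremum of the moduli of the two ratios in C1 and C2 over $x\ge a_n'$ and $\theta$ between $\gamma$ and $\theta_n$. Then $\eps_n\to0$.

\begin{theorem}
Suppose C1 and C2 hold, and put
\[
u_n=\sqrt k\,\ln\frac{S_x(a_n,\theta_n)}{S_x(a_n,\gamma)} .
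\]
\begin{enumerate}
\item[(i)] The convergence (\ref{normal}) holds if and only if $u_n^2\to u^2$.
\item[(ii)] If $\sigma_n=|u_n|$ is bounded away from $0$ and $\infty$, then
\begin{equation}\label{BE}
\sup_x\Bigl|P(\ln R_n\le x)-\Phi\Bigl(\frac x{\sigma_n}+\frac{\sigma_n}2\Bigr)\Bigr|=O\bigl(k^{-1/2}+\eps_n\bigr).
\end{equation}
\item[(iii)] Let $\theta_n=\gamma+t_n\in\Theta$ with $t_n$ from (\ref{step}). Let $\kappa_n$ be the maximum of $|S_xS_{x\theta\theta}|/S_{x\theta}^2$ at $x=a_n$ over $\theta$ between $\gamma$ and $\theta_n$. If $\kappa_n=o(\sqrt k)$, then $u_n=u+O((1+\kappa_n)/\sqrt k)$, so (\ref{normal}) holds.
\end{enumerate}
Neither term on the right of (\ref{BE}) can be replaced by one of smaller order, and $o(\sqrt k)$ in (iii) cannot be replaced by $O(\sqrt k)$.
\end{theorem}

Write $w=S_{x\theta}/S_x$. Then
\[
\frac{S_{xx\theta}}{S_xS_{x\theta}}=\frac{S_{xx}}{S_x^2}+\frac{w_x}{wS_x},\qquad \frac{S_xS_{x\theta\theta}}{S_{x\theta}^2}=1+\frac{w_\theta}{w^2}.
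\]
For the families (\ref{five}) the function $w$ equals, respectively,
\[
\frac1\theta+\ln x,\quad-\frac1\theta,\quad\frac1\theta+\frac x{1-e^{-\theta x}},\quad\frac1\theta+\ln\ln x,\quad\frac1{\theta+\ln x}-\frac1\theta .
\]
On a compact neighbourhood of $\gamma$, conditions C1 and C2 hold, and $1/w$ and $w_\theta$ are bounded for large $x$. So $t_n\to0$ and $\kappa_n=O(1)$, and (\ref{normal}) holds for every $k$.

\begin{remark}\rm
From either A1--A3 or B1--B4, Rodionov (2016) derives and uses the limits in C1 and C2, together with
\begin{equation}\label{star}
w\sim S_\theta/S,\qquad |S_\theta|=S^{1+o(1)},\qquad |S_{x\theta\theta}|/S_x\le S^{o(1)}\qquad(x\to\infty).
\end{equation}
The following three facts are proved at the end of Section 4.
\begin{enumerate}
\item[(a)] If C1, C2 and (\ref{star}) hold uniformly in a neighbourhood of $\gamma$, then Theorem 3(iii) applies whenever $k\ge\Lambda_n^c$ for some $c>0$. This includes both ranges of $k$ in that paper, and every larger $k=o(n)$.
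\item[(b)] Some uniformity in $\theta$ has to be understood in A1--A3. Read pointwise, they do not imply (\ref{normal}).
\item[(c)] The centring $\sqrt k\,H(a_n)$ in Theorem 2 of that paper has to be removed. For the normal family with $k\sim n^c$, $0<c<1$, and $u\neq0$, it is unbounded, while (\ref{normal}) holds.
\end{enumerate}
\end{remark}

Finally, let $\Theta$ be any set, for instance a subset of $\mathbb R^d$. Regard
\[
\ell=\ln\bigl(S_x(x,\theta)/S_x(x,\gamma)\bigr)
\]
as a function of $y=S(x,\gamma)$, and denote its derivatives in $y$ by $\ell^{(j)}$. Condition C2 is replaced by the following one, in which $d\ge1$ is an integer.
\begin{enumerate}
\item[\bf C3] $\ell$ is $d$ times continuously differentiable and $|\ell^{(d)}|\le\eps(y)\sum_{j<d}|\ell^{(j)}|$, where $\eps(y)$ does not depend on $\theta$ and tends to $0$ as $y\to\infty$.
\end{enumerate}
Under C3, $\eps_n$ denotes the supremum over $x\ge a_n'$ of $\eps(y)$ and of $|S_{xx}|/S_x^2$ at $\theta=\gamma$ and $\theta=\theta_n$. With $\ell^{(j)}$ evaluated at $x=a_n$, $\theta=\theta_n$, put
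\[
b_0=\sqrt k\,\bigl(S(a_n,\theta_n)-S(a_n,\gamma)\bigr),\qquad b_j=\sqrt k\,\ell^{(j-1)}\quad(1\le j\le d),
\]
\[
u_{n,m}=\sum_{j=m}^d\binom jm b_j\quad(0\le m\le d),\qquad \sigma_n^2=\sum_{m=1}^du_{n,m}^2 .
\]
For $d=1$ we have $u_{n,1}=u_n$. Let $L_m$ be the Laguerre polynomials, which are orthonormal for the standard exponential law and are the usual scores of Neyman-type smooth tests for that law. Define
\[
\Delta_{n,0}=Z_n,\qquad\Delta_{n,m}=\frac{(-1)^{m+1}}{\sqrt k}\sum_{i=0}^{k-1}L_m\Bigl(\ln\frac{\oF(Q)}{\oF(X_{(n-i)})}\Bigr)\quad(m\ge1).
\]
By Lemma 1 below, the law of $(\Delta_{n,0},\dots,\Delta_{n,d})$ does not depend on the family and tends to the standard normal law in $\mathbb R^{d+1}$.

\begin{theorem}
Suppose C1 and C3 hold, or C1 and C2 hold and $d=1$.
\begin{enumerate}
\item[(i)] The convergence (\ref{normal}) holds if and only if $\sigma_n^2\to u^2$. The same convergence holds for $\ln R_n^*$ if and only if $u_{n,0}^2+\sigma_n^2\to u^2$.
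\item[(ii)] If $\sigma_n$ is bounded, then
\begin{equation}\label{LAN}
\ln R_n=\sum_{m=1}^d\Bigl(u_{n,m}\Delta_{n,m}-\frac{u_{n,m}^2}2\Bigr)+o_P(1).
\end{equation}
If $u_{n,0}$ is bounded too, then $\ln R_n^*$ has the same expansion with the sum starting at $m=0$.
\item[(iii)] If $\sigma_n$ is bounded away from $0$ and $\infty$, then (\ref{BE}) holds.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Conditions C1 and C3 hold on compact parameter sets in the following cases. Here $\bar y$ is $y$ plus a constant, and $A_1,\dots,A_4$ depend only on the parameters.
\begin{itemize}
\item For $S=cx^\beta$ and $S=c(\ln x)^\beta$ (the latter with $\beta>1$), we have $\ell=A_1+A_2\ln\bar y$. So $\ell''=-\ell'/\bar y$ and $d=2$.
\item For the normal and log-normal families with both parameters unknown, $e^\ell=A_1+A_2\bar y^{-1/2}$. So $\ell''=-\ell'(\ell'+3/(2\bar y))$ and $d=2$.
\item For $S=c(x-\mu)^\beta$ with null shape $\beta_0$, we have $\ell=A_1+A_2\ln\bar y+A_3\ln(1-A_4\bar y^{-1/\beta_0})$. With $\partial=\bar y\,d/d\bar y$ this gives $|\partial^3\ell|\le C|\partial^2\ell|$, so $|\ell'''|\le C'(|\ell''|+|\ell'|)/\bar y$ and $d=3$.
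\end{itemize}
\end{remark}

\begin{remark}\rm
The statistic $-\Delta_{n,1}$ is the normalized Hill-type statistic of Rodionov (2018a). For $d=1$ it is therefore the central sequence of the conditional problem. The joint likelihood can separate closer hypotheses. Under the assumptions of Theorem 3(iii), suppose that $S_\theta\sim wS$ uniformly, and shorten the step to $t_n/\Lambda_n$. Then $R_n\xrightarrow{P}1$, whereas $\ln R_n^*=uZ_n-u^2/2+o_P(1)$. So the threshold alone resolves a step $\ln(n/k)$ times smaller than (\ref{step}). This is a counterpart of the phenomenon found by Falk (1995, 1998).
\end{remark}

\section{Auxiliary lemmas}

The first two lemmas collect standard facts.

\begin{lemma}
Given $Q=q$, the $k$ observations above $Q$, taken in random order, are independent with density $f/\oF(q)$ on $(q,\infty)$. The density $\varphi_n$ of $Z_n$ does not depend on $f$ and tends to $\varphi$ locally uniformly. Moreover, $EZ_n^2\le3$.
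\end{lemma}
\textbf{Proof.} The first statement is Lemma 3.4.1 in de Haan and Ferreira (2006). The variable $\oF(Q)$ has the beta law with parameters $k+1$ and $n-k$. Hence $\varphi_n(z)=\sqrt k\binom{n-1}kp^k(1-p)^{n-1-k}$ with $p=(k+z\sqrt k)/n$, and Stirling's formula gives the limit. Finally, $n\oF(Q)$ has mean in $(k,k+1)$ and variance at most $k+1$. $\blacksquare$

\begin{lemma}
Let $Y_n\ge0$ and $EY_n\le1$. Then $Y_n\xrightarrow{d}Y$ if and only if $EY_n^s\to EY^s$ for all $0<s<1$.
\end{lemma}
\textbf{Proof.} The sequence $Y_n$ is tight and $Y_n^s$ is uniformly integrable. The values $EY^s$, $0<s<1$, determine the law of $Y$ on $(0,\infty)$, and hence on $[0,\infty)$. $\blacksquare$

\medskip
The next three lemmas hold for arbitrary densities.

\begin{lemma}
If $\ln R_n=O_P(1)$, then $\|K_{n,z}\|=O(1)$ for every $z$.
\end{lemma}
\textbf{Proof.} For $q=a_n(z)$ let $\rho_n(z)=(\oF(q)\oG(q))^{-1/2}\int_q^\infty\sqrt{fg}\,dx$, with $\rho_n(z)=0$ if $\oG(q)=0$. Then
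\[
W_n(z):=n\min_{c\ge0}\int_{a_n(z)}^\infty\bigl(c\sqrt g-\sqrt f\bigr)^2dx=(k+z\sqrt k)\bigl(1-\rho_n(z)^2\bigr).
\]
The first expression shows that $W_n$ is non-decreasing. By Lemma 1,
\[
E\bigl(\sqrt{R_n}\mid Z_n=z\bigr)=\rho_n(z)^k\le\exp\Bigl(-\frac{kW_n(z)}{2(k+z\sqrt k)}\Bigr).
\]
Suppose $W_n(z)\to\infty$ along a subsequence. Then $E(\sqrt{R_n};\,z\le Z_n\le z+1)\to0$ along it, while the probability of this event has a positive limit. This contradicts $\ln R_n=O_P(1)$. So $W_n(z)=O(1)$ for every $z$.

It suffices to treat $z\ge0$. Let $c$ attain the minimum and put $r=c\sqrt{c_n}$. The triangle inequality in $L^2(a_n,\infty)$ gives $\sqrt k\,|r-1|\le\sqrt{W_n(z)}$. Thus $r=1+O(k^{-1/2})$, and in particular $c_n>0$ for large $n$. In the identity
\[
\sqrt{\tg}-\sqrt f=r^{-1}\bigl(c\sqrt g-\sqrt f\bigr)+(r^{-1}-1)\sqrt f
\]
both terms have norm $O(n^{-1/2})$ in $L^2(a_n(z),\infty)$. $\blacksquare$

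\begin{lemma}
Suppose $\|K_{n,z}\|=O(1)$ for every $z$. Then for $0<s<1$, locally uniformly in $z$,
\begin{equation}\label{cond}
E(R_n^s\mid Z_n=z)=\exp(-K_{n,z}(\chi_s))+o(1).
\end{equation}
If $\tau_n$ is bounded, then $\ln T_n=\tau_nZ_n-\tau_n^2/2+o_P(1)$. If $|\tau_n|\to\infty$, then $T_n\xrightarrow{P}0$.
\end{lemma}
\textbf{Proof.} Fix $z_0>0$. All estimates are uniform in $|z|\le z_0$. Let $m=k+z\sqrt k$ and $\omega=n\int_{a_n(z)}^\infty(\tg-f)\,dx$. By the choice of $c_n$, the integral over $(a_n,\infty)$ vanishes. So only the interval between $a_n(z)$ and $a_n$ contributes to $\omega$, and over this interval $n\int f=|z|\sqrt k$. Since
\[
\tg-f=\bigl(\sqrt{\tg}-\sqrt f\bigr)^2+2\sqrt f\bigl(\sqrt{\tg}-\sqrt f\bigr),
\]
the Cauchy--Schwarz inequality gives $\omega=O(k^{1/4})$. By the definition of $\chi_s$,
\[
n\int_{a_n(z)}^\infty\tg^{\,s}f^{1-s}dx=m+s\omega-K_{n,z}(\chi_s).
\]
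Therefore
\[
E(R_n^s\mid Z_n=z)=\Bigl(1+\frac{s\omega-K_{n,z}(\chi_s)}m\Bigr)^k\Bigl(1+\frac\omega m\Bigr)^{-sk}.
\]
In the logarithm the terms linear in $\omega$ cancel, leaving $-K_{n,z}(\chi_s)+O(k^{-1/2})$. This proves (\ref{cond}).

Let $Z_n'=(n\oG(Q)-k)/\sqrt k$. Under $g$ this variable has density $\varphi_n$, and
\[
T_n=\frac{g(Q)}{f(Q)}\,\frac{\varphi_n(Z_n')}{\varphi_n(Z_n)} .
\]
When $Q=a_n(z)$ we have
\begin{equation}\label{shift}
Z_n'=\frac{c_n(m+\omega)-k}{\sqrt k}=z-\tau_n(1+o(1))+o(1).
\end{equation}
On $[a_n(z_0),a_n(-z_0)]$ the density of $Q$ is at most $nf/\sqrt k$ for large $n$. Hence
\[
E\Bigl[\bigl(\sqrt{\tg(Q)/f(Q)}-1\bigr)^2;\ |Z_n|\le z_0\Bigr]\le\|K_{n,z_0}\|/\sqrt k\to0 .
\]
If $\tau_n$ is bounded, then $c_n\to1$, so $g(Q)/f(Q)\xrightarrow{P}1$. The expansion of $\ln T_n$ now follows from (\ref{shift}) and Lemma 1.

If $|\tau_n|\to\infty$, then (\ref{shift}) and monotonicity give $|Z_n'|\ge|\tau_n|/2$ whenever $a_n(z_0)\le Q\le a_n(-z_0)$ and $n$ is large. So $E(T_n;|Z_n|\le z_0)$ is at most the probability of $|Z_n'|\ge|\tau_n|/2$ under $g$, which tends to $0$. As $z_0$ is arbitrary, $T_n\xrightarrow{P}0$. $\blacksquare$

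\begin{lemma}
\begin{enumerate}
\item[(a)] If $\ln R_n^*=O_P(1)$, then $\ln R_n=O_P(1)$, $\tau_n=O(1)$, and $\|K_{n,z}\|=O(1)$ for every $z$.
\item[(b)] Suppose $\tau_n=O(1)$ and $\|K_{n,z}\|=O(1)$ for every $z$. Then every subsequence has a further subsequence along which $\tau_n\to\tau$ and $K_{n,z}\to K_z$ weakly for all but countably many $z$. Here $(K_z)$ is a non-decreasing family of finite measures on $[-\infty,+\infty]$.
\item[(c)] Along any such subsequence, $E(R_n^*)^s\to\Psi(s)$ for $0<s<1$.
\end{enumerate}
The same statements hold for $R_n$ if $\tau_n$ and $\tau$ are replaced by $0$.
\end{lemma}
\textbf{Proof.} (a) Since $ER_n\le1$ and $ET_n\le1$, both $\ln R_n$ and $\ln T_n$ are bounded above in probability. If their sum is $O_P(1)$, then so is each. Now apply Lemmas 3 and 4.

(b) Choose a subsequence along which $\tau_n$ converges and $K_{n,r}$ converges weakly for every rational $r$. Let $K_z$ be the increasing limit of these weak limits as $r\uparrow z$. For $r<z<r'$ we have $\|K_{n,z}-K_{n,r}\|\le\|K_{n,r'}\|-\|K_{n,r}\|$. Hence $K_{n,z}\to K_z$ at every continuity point of $z\mapsto\|K_z\|$.

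(c) We have $E(R_n^*)^s=E[T_n^s\,E(R_n^s\mid Z_n)]$. The second factor is at most $1$, and $T_n^s$ is uniformly integrable. So the event $|Z_n|>z_0$ contributes uniformly little when $z_0$ is large. On its complement use Lemmas 1 and 4 and dominated convergence.

For $R_n$ omit the factor $T_n$ throughout. $\blacksquare$

\medskip
The last two lemmas serve the smooth case. They take the place of asymptotic expansions of tail integrals.

\begin{lemma}
Let $f=e^{-S}$ on $[x_1,\infty)$, where $S'>0$ and $|S''|\le\eps S'^2$ with $\eps<1$. Then on this half-line
\[
(1-\eps)S'\le f/\oF\le(1+\eps)S' .
\]
In particular, $S(a_n,\gamma)\sim\Lambda_n$ under C1.
\end{lemma}
\textbf{Proof.} Since $f$ is integrable, $S\to\infty$. Since $|(\ln S')'|\le\eps S'$, we get $f/S'=O(e^{-(1-\eps)S})\to0$. Integrate the identity $-(f/S')'=f\,(1+S''/S'^2)$ over $(x,\infty)$. The last claim follows because $f/\oF=(-\ln\oF)'$. $\blacksquare$

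\begin{lemma}
For each $d$ there are $\eps_0>0$ and $C$ with the following property. Let $\ell$ be $d$ times continuously differentiable on an interval containing $0$, let $J=\sum_{j<d}|\ell^{(j)}|$, and suppose $|\ell^{(d)}|\le\eps J$ with $\eps\le\eps_0$. Let $\pi$ be the Taylor polynomial of $\ell$ at $0$ of order $d-1$. Then on that interval
\[
J(v)\le CJ(0)e^{|v|/40},\qquad|\ell(v)-\pi(v)|\le C\eps J(0)e^{|v|/40}.
\]
\end{lemma}
\textbf{Proof.} Let $\alpha=1/40$, $\eps_0=\alpha^d/d$ and $Y=(\alpha^{-j}\ell^{(j)})_{j<d}$. In the maximum norm $\|Y'\|\le\alpha\|Y\|$, so Gronwall's inequality gives the first bound. The second follows from Taylor's formula with integral remainder, since $\int_0^v(v-t)^{d-1}e^{\alpha t}dt\le(d-1)!\,\alpha^{-d}e^{\alpha v}$ for $v\ge0$. $\blacksquare$

\section{Proofs}

In the first two proofs we treat $R_n^*$. For $R_n$ replace $\tau_n$ and $\tau$ by $0$. For any family $(K_z)$ on $[-\infty,+\infty]$, dominated convergence gives
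\begin{equation}\label{ends}
\Psi(0+)=\int e^{-K_z\{-\infty\}/4}\varphi(z)\,dz,\qquad
\Psi(1-)=\int e^{-K_z\{+\infty\}/4}\varphi(z-\tau)\,dz .
\end{equation}

\noindent{\bf The proof of Theorem 1.}

Suppose the conditions hold. Every limit in Lemma 5(b) then has $K_z=(u^2-\tau^2)\delta_0$, so that
\begin{equation}\label{gauss}
\Psi(s)=e^{s(s-1)u^2/2}
\end{equation}
for $0<s<1$. Lemmas 5(c) and 2 give the normal limit.

Conversely, suppose $\ln R_n^*\xrightarrow{d}N(-u^2/2,u^2)$. By Lemma 5(a), part (b) of that lemma applies. Take any subsequential limit $\tau$, $(K_z)$. By Lemmas 5(c) and 2, (\ref{gauss}) holds for $0<s<1$. By (\ref{ends}) and monotonicity, no $K_z$ charges $\pm\infty$. Put $v(z)=K_z\{0\}$ and $\nu_z(d\lambda)=K_z(d\lambda)/(4(e^{\lambda/2}-1)^2)$ on $\mathbb R\setminus\{0\}$. Then $\nu_z$ is a L\'evy measure with $\int_1^\infty e^\lambda\nu_z(d\lambda)<\infty$, and
\[
-K_z(\chi_s)=\frac{s(s-1)}2\,v(z)+\int\bigl(e^{s\lambda}-1-s(e^\lambda-1)\bigr)\nu_z(d\lambda).
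\]
An infinitely divisible law has a finite exponential moment of order $s$ exactly when its L\'evy measure integrates $e^{s\lambda}$ over $|\lambda|>1$, and this moment is then given by the L\'evy--Khintchine formula (Sato (1999), Theorem 25.17). So $\exp(-K_z(\chi_s))$ is the moment generating function of an infinitely divisible law for all real $s$, the value $+\infty$ being allowed. Consequently $\Psi$, defined by (\ref{Psi}) for all real $s$, is the moment generating function of a mixture of shifts of these laws. By (\ref{gauss}) on $(0,1)$ this mixture is $N(-u^2/2,u^2)$. Hence (\ref{gauss}) holds for every real $s$.

For $s\notin[0,1]$ we have $\chi_s\le0$, so $-K_z(\chi_s)$ is non-decreasing in $z$. Restricting the integral (\ref{Psi}) to $(z,\infty)$, we obtain
\begin{equation}\label{key}
\exp(-K_z(\chi_s))\,\bigl(1-\Phi(z-s\tau)\bigr)\le\exp\Bigl(\frac{s(s-1)}2(u^2-\tau^2)\Bigr).
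\end{equation}
Thus $-K_z(\chi_s)=O(s^2)$ as $|s|\to\infty$. If $K_z$ charged a compact subset of $(0,\infty)$ or of $(-\infty,0)$, this quantity would grow at least exponentially as $s\to+\infty$ or $s\to-\infty$, respectively. Therefore $K_z=v(z)\delta_0$.

Now let $|s|\to\infty$ in (\ref{key}) with $s\tau\ge0$. The factor $1-\Phi(z-s\tau)$ stays at least $1-\Phi(z)$, so $v(z)\le u^2-\tau^2$. This implies $\Psi(1/2)\ge e^{-u^2/8}$, with equality only if $v(z)=u^2-\tau^2$ for almost every $z$. Equality holds by (\ref{gauss}).

So along our subsequence $K_{n,z}\to(u^2-\tau^2)\delta_0$ for a dense set of $z$, and by monotonicity for all $z$. Every subsequence thus has a further subsequence satisfying the conditions of the theorem, and so the whole sequence satisfies them. $\blacksquare$

\medskip
\noindent{\bf The proof of Theorem 2.}

If $\ln R_n^*$ converges in law to $\mu$, Lemmas 5 and 2 give the representation with measures on $[-\infty,+\infty]$. Since $\Psi(0+)=\mu(\mathbb R)=1$, relation (\ref{ends}) excludes mass at $-\infty$.

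For the converse, first let
\begin{equation}\label{simple}
K_z=\sum_{j=1}^Nm_j\mathbf 1\{z>z_j\}\,\delta_{\lambda_j},
\end{equation}
with $m_j>0$, distinct $z_j$, and $\lambda_j\in\mathbb R\setminus\{0\}$. Put $p_j=m_j/(4(e^{\lambda_j/2}-1)^2)$ and $I_j=(a_n(z_j+p_j/\sqrt k),a_n(z_j)]$. These intervals are disjoint for large $n$, and $n\int_{I_j}f=p_j$. Define
\[
g=\Bigl(1-\frac\tau{\sqrt k}\Bigr)f\exp\Bigl(\sum_j\lambda_j\mathbf 1_{I_j}\Bigr)\quad\text{on }(a_n(\sqrt k),\infty).
\]
This part has mass $O(k/n)$. On the rest of the line let $g$ be the multiple of $f$ that makes it a probability density. Then $c_n=(1-\tau/\sqrt k)(1+O(1/k))$. Hence $\tau_n\to\tau$, and $K_{n,z}\to K_z$ for $z\notin\{z_1,\dots,z_N\}$. By Lemma 5(c), $E(R_n^*)^s\to\Psi(s)$.

A general family is approximated by families (\ref{simple}) in three steps. Replace $z\mapsto K_z$ by a step function on a long and fine finite grid, equal to zero to the left of the grid. Approximate each increment weakly by finitely many atoms in $\mathbb R\setminus\{0\}$. Move coinciding jump points slightly apart. In each step the functions $\Psi$ converge pointwise on $(0,1)$, by dominated convergence. The set of attainable limit laws of $R_n^*$ is tight, and it is weakly closed by the diagonal argument. By Lemma 2 it therefore contains the law with moments $\Psi(s)$. $\blacksquare$

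\medskip
\noindent{\bf The proof of Theorems 3 and 4.}

Parts (i) and (ii) of Theorem 3 are the case $d=1$ of Theorem 4, which we prove in Steps 1--4. Below, $n$ is large and $r_n=\eps_n+k^{-1/2}$. Constants do not depend on $n$ or on the value of the threshold.

\smallskip
\emph{Step 1. A change of variable.} Use $v=S(x,\gamma)-S(a_n,\gamma)$ as the argument of $\ell$, with $\theta=\theta_n$. By Lemma 6 the half-line $x\ge a_n'$ becomes $v\ge v_-$, where $-1\le v_-\le0$. On it
\begin{equation}\label{ratio}
\frac gf=\exp\Bigl(-\frac{b_0}{\sqrt k}-D(v)\Bigr),\qquad D(v)=\int_0^v\bigl(e^{\ell(t)}-1\bigr)dt .
\end{equation}
Let $J$ and $\pi$ be as in Lemma 7. The map from $(b_1,\dots,b_d)$ to $(u_{n,1},\dots,u_{n,d})$ is a fixed linear bijection, so $\sigma_n$ and $\sqrt k\,J(0)$ have the same order.

Under C3 we have $|\ell^{(d)}|\le\eps_nJ$. Under C2,
\[
|w_x|=|w|\,\Bigl|\frac{S_{xx\theta}}{S_{x\theta}}-\frac{S_{xx}}{S_x}\Bigr|\le2\eps_n|S_{x\theta}| .
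\]
Here $\ell=\int_\gamma^{\theta_n}w\,d\theta$, and $S_{x\theta}$ has constant sign. Integration in $\theta$ gives $|\partial_x\ell|\le2\eps_n|S_x(x,\theta_n)-S_x(x,\gamma)|$, that is, $|\ell'|\le2\eps_n|e^\ell-1|$. Hence
\begin{equation}\label{scalar}
|\ell'|\le4\eps_n|\ell|\quad\text{wherever }|\ell|\le1 .
\end{equation}

\emph{Step 2. Expansion of $\ln R_n$ for bounded $\sigma_n$.} Put $v_+=4\ln k$ and $B(v)=\sum_{j=1}^db_jv^j/j!$, so that $B'=\sqrt k\,\pi$. Lemma 7 gives
\[
|\ell(v)|\le Ck^{-1/2}e^{|v|/40}\le Ck^{-2/5}\quad\text{on }[v_-,v_+].
\]
(Under C2, apply it on the largest subinterval around $0$ on which $|\ell|\le1$. The bound shows that this is the whole interval.) The second estimate of Lemma 7 and the inequality $|e^\ell-1-\ell|\le\ell^2$ now yield
\begin{equation}\label{poly}
|\sqrt k\,D(v)-B(v)|\le Cr_ne^{|v|/20}\quad\text{on }[v_-,v_+].
\end{equation}

Fix $q$ such that $\zeta=\ln(\oF(a_n)/\oF(q))$ satisfies $|\zeta|\le\ln2$. Let $X$ have density $f/\oF(q)$ on $(q,\infty)$, and let $V=v(X)$. The variable $\eta=\ln(\oF(q)/\oF(X))$ is standard exponential. Lemma 6 gives $|\eta+\zeta-V|\le\eps_n|V|$. Therefore
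\[
|V|\le2\eta+2,\qquad|V-\eta|\le|\zeta|+2\eps_n(\eta+1),\qquad P(V>v_+)\le2k^{-3}.
\]
Put $\xi=\sqrt k\,D(V)\mathbf 1\{V\le v_+\}$. The coefficients of $B$ are bounded, so these estimates and (\ref{poly}) imply
\begin{equation}\label{xi}
|\xi|\le C\min(e^{\eta/10},k^{1/5}),\qquad E|\xi|^3\le C,\qquad\bigl(E(\xi-B(\eta))^2\bigr)^{1/2}\le C(r_n+|\zeta|).
\end{equation}
The identity $v^j/j!=\sum_{m=0}^j(-1)^m\binom jmL_m(v)$ gives
\begin{equation}\label{lag}
B=u_{n,0}-b_0+\sum_{m=1}^d(-1)^mu_{n,m}L_m .
\end{equation}
By orthonormality and (\ref{xi}),
\begin{equation}\label{mom}
E\xi=u_{n,0}-b_0+O(r_n+|\zeta|),\qquad\Var\xi=\sigma_n^2+O(r_n+|\zeta|).
\end{equation}

Next consider the normalizing factor
\[
M(q)=Ee^{-D(V)}=e^{b_0/\sqrt k}\,\oG(q)/\oF(q).
\]
Let $x_+$ correspond to $v_+$. Lemma 6, applied to both densities, gives
\[
E\bigl(e^{-D(V)};V>v_+\bigr)=P(V>v_+)\,e^{b_0/\sqrt k}\,\frac{\oG(x_+)}{\oF(x_+)}
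\le\frac2{k^3}\,\frac{1+\eps_n}{1-\eps_n}\,e^{-D(v_+)-\ell(v_+)}=O(k^{-3}).
\]
Thus $M(q)=Ee^{-\xi/\sqrt k}+O(k^{-3})$. By (\ref{xi}) and Taylor's formula,
\begin{equation}\label{M}
k\ln M(q)=-\sqrt k\,E\xi+\tfrac12\Var\xi+O(k^{-1/2}).
\end{equation}
Given $Q=q$, Lemma 1 and (\ref{ratio}) give $\ln R_n=-\sum_{i=1}^kD(V_i)-k\ln M(q)$, where the $V_i$ are independent copies of $V$. Outside an event of conditional probability at most $2k^{-2}$, we therefore have
\begin{equation}\label{main}
\ln R_n=-\frac1{\sqrt k}\sum_{i=1}^k(\xi_i-E\xi)-\frac12\Var\xi+O(k^{-1/2}).
\end{equation}
The sum is centred by its exact mean, so no approximation error is multiplied by $\sqrt k$. This is why $k$ needs no upper restriction.

At $q=Q$ we have $\zeta=-\ln(1+Z_n/\sqrt k)$. The event $|Z_n|\le\sqrt k/2$ has probability at least $1-12/k$, and on it $|\zeta|\le\min(\ln2,\,2|Z_n|/\sqrt k)$. By (\ref{xi}), replacing $\xi_i-E\xi$ by $B(\eta_i)-EB(\eta)$ changes the normalized sum in (\ref{main}) by $O(r_n+|\zeta|)$ in conditional $L^2$. Together with (\ref{lag}) and (\ref{mom}), this proves (\ref{LAN}).

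Suppose also that $\sigma_n$ is bounded away from $0$. For $|\zeta|$ below a small constant, $\Var\xi$ is bounded away from $0$. The Berry--Esseen inequality, with (\ref{xi}), (\ref{mom}) and (\ref{main}), then shows that the conditional distribution function of $\ln R_n$ is uniformly within $C(r_n+|\zeta|)$ of that of $N(-\sigma_n^2/2,\sigma_n^2)$. For larger $|\zeta|$ this bound is trivial after increasing $C$. Averaging over $Q$ proves (\ref{BE}).

\smallskip
\emph{Step 3. If $\ln R_n=O_P(1)$, then $\sigma_n$ is bounded.} Suppose that $\sqrt k\,J(0)\to\infty$ along a subsequence, and put $h_n=\min(J(0),1)$. Along a further subsequence there are a fixed interval $I\subset[0,1]$ of positive length and a constant $c>0$ such that $|\ell|\ge ch_n$ on $I$. Indeed, under C3 we may assume that $\pi/J(0)$ converges to a non-zero polynomial. By Lemma 7, $\ell/J(0)$ converges to the same polynomial uniformly on $[0,1]$. Under C2, (\ref{scalar}) shows that $\ln\min(|\ell|,1)$ is Lipschitz with constant $4\eps_n$, and we take $I=[0,1]$.

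Allow $c$ to decrease from one occurrence to the next. The function $\lambda=\ln(\tg/f)$ has derivative $1-e^\ell$ in $v$. On $I$ this derivative has constant sign and modulus at least $ch_n$. Hence $|\lambda|\ge ch_n$ on at least half of $I$, and there $(e^{\lambda/2}-1)^2\ge ch_n^2$. By Lemma 6, $nf\,dx\ge(k/4)\,dv$ for $0\le v\le1$. So $\|K_{n,0}\|\ge ckh_n^2\to\infty$, contrary to Lemma 3.

Together with (\ref{LAN}), this proves Theorem 4(i) for $R_n$.

\smallskip
\emph{Step 4. The joint ratio.} Let $\sigma_n$ be bounded. At $q=a_n$, relations (\ref{M}) and (\ref{mom}) give
\[
\sqrt k\ln c_n=-b_0+\sqrt k\ln M(a_n)=-u_{n,0}+o(1).
\]
So $\tau_n$ is bounded if and only if $u_{n,0}$ is, and in that case $\tau_n=u_{n,0}+o(1)$. By (\ref{LAN}) and Lemma 3, Lemma 4 applies, and it gives $\ln T_n=u_{n,0}Z_n-u_{n,0}^2/2+o_P(1)$. This proves the expansion of $\ln R_n^*$.

Conversely, if $\ln R_n^*=O_P(1)$, then Lemma 5(a) and Step 3 show that $\sigma_n$ and $\tau_n$ are bounded. Hence $u_{n,0}$ is bounded and the expansion holds. The criterion for $R_n^*$ follows, and Theorem 4 is proved.

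\smallskip
\emph{Step 5. The step $t_n$.} We have $\partial_\theta(1/w)=1-S_xS_{x\theta\theta}/S_{x\theta}^2$ and $t_nw(a_n,\gamma)=u/\sqrt k$. So for $\theta$ between $\gamma$ and $\gamma+t_n$,
\begin{equation}\label{w}
\Bigl|\frac{w(a_n,\gamma)}{w(a_n,\theta)}-1\Bigr|\le\frac{|u|(1+\kappa_n)}{\sqrt k}.
\end{equation}
Since $u_n=\sqrt k\int_\gamma^{\gamma+t_n}w(a_n,\theta)\,d\theta$, Theorem 3(iii) follows.

\smallskip
\emph{Step 6. Sharpness.} For $S=\theta x-\ln\theta$ we have $\eps_n=0$, and $\ln R_n$ is an affine function of a gamma variable with shape $k$. By the Edgeworth expansion, its Kolmogorov distance from every normal law is at least $c/\sqrt k$.

For the normal family, with $u_n$ bounded away from $0$ and $\infty$, we have $\eps_n\sim1/(2\Lambda_n)$, and $\ell$ is constant in $v$. Put $y=q^2/(2\gamma)$. The variable $V-v(q)$ has density proportional to $e^{-t}(1+t/y)^{-1/2}$ for $t>0$. Expanding the second factor gives
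\begin{equation}\label{gaussmom}
E(V-v(q))=1-\frac1{2y}+\frac5{4y^2}+O(y^{-3}),\qquad\Var V=1-\frac1y+O(y^{-2}).
\end{equation}
For $|\zeta|\le\ln2$ we have $y=y_n+O(1)$, where $y_n=a_n^2/(2\gamma)\sim\Lambda_n$. By (\ref{main}) and the Berry--Esseen inequality, the law of $\ln R_n$ is within $O(k^{-1/2}+\Lambda_n^{-2})$ of $N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=u_n^2(1-1/y_n)$. If $\sqrt k/\Lambda_n\to\infty$, the left side of (\ref{BE}) is therefore of exact order $\eps_n$.

Finally, let $S=x^2(1+\theta+\theta^2\ln x)$ for $x\ge2$, with the remaining mass placed to the left of $2$. Take $\Theta=[0,1]$, $\gamma=0$ and $u>0$. Conditions C1 and C2 hold, $t_n=u/\sqrt k$, $\kappa_n=2\ln a_n+1$, and
\[
u_n=\sqrt k\,\ln\Bigl(1+\frac u{\sqrt k}+\frac{u^2\kappa_n}{2k}\Bigr).
\]
So here (\ref{normal}) holds if and only if $\kappa_n=o(\sqrt k)$. It fails for $k\sim(\ln\ln n)^2$, when $\kappa_n\sim\sqrt k$. $\blacksquare$

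\medskip
\noindent{\bf The proof of Remarks 2 and 4.}

\emph{Remark 2(a).} By (\ref{star}) and Lemma 6, $|t_n|\le\Lambda_n^{-c/2+o(1)}$. Also $\partial_\theta(S^{-c/4})$ is bounded at $x=a_n$ as long as $S\ge1$. Hence $S(a_n,\theta)\sim\Lambda_n$ uniformly for $\theta$ between $\gamma$ and $\gamma+t_n$. Applying (\ref{star}) again, we get $\kappa_n\le\Lambda_n^{o(1)}=o(\sqrt k)$.

\emph{Remark 2(b).} Let $\psi$ be smooth with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $x\ge2$ and $|\theta-1|<1/4$ put
\[
S=x^2\bigl\{\theta+(\theta-1)\psi(x^4(\theta-1))\bigr\},
\]
and place the remaining mass to the left of $2$. For each fixed $\theta$ and large $x$, this function and all its derivatives agree with those of $\theta x^2$ (if $\theta=1$) or of $(2\theta-1)x^2$ (otherwise). So A1--A3 hold pointwise. Take $\gamma=1$, $k\sim\ln n$ and $u\ne0$. Then $t_n=u/\sqrt k$, and $S(x,1+t_n)=(1+2t_n)x^2$ for $x\ge a_n'$ and large $n$. Theorem 3 for the family $\theta x^2$ gives the limit $N(-2u^2,4u^2)$.

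\emph{Remark 2(c).} The function in question is
\[
H(q)=\sqrt k\,t_n\Bigl(E\bigl(S_\theta(X,\gamma)\mid X>q\bigr)-S_\theta-\frac{S_{x\theta}}{S_x}-\frac{S_{xx\theta}}{S_x^2}+\frac{2S_{xx}S_{x\theta}}{S_x^3}\Bigr),
\]
where $X$ has density $f$ and the last four terms are taken at $(q,\gamma)$. For the normal family it equals $u\{E(V-v(q))-1+1/(2y)\}$. By (\ref{gaussmom}), $\sqrt k\,H(a_n)\sim5u\sqrt k/(4\Lambda_n^2)$, which is unbounded for $k\sim n^c$.

\emph{Remark 4.} For $\theta_n=\gamma+t_n/\Lambda_n$, relation (\ref{w}) gives $b_1=(u+o(1))/\Lambda_n$. Since $\partial_\theta\ln S\sim w$, we have $S(a_n,\theta)\sim\Lambda_n$ for $\theta$ between $\gamma$ and $\theta_n$. Hence
\[
b_0=\sqrt k\int_\gamma^{\theta_n}S_\theta(a_n,\theta)\,d\theta=(1+o(1))\Lambda_nb_1\to u .
\]
So $u_{n,0}\to u$ and $u_{n,1}\to0$, and Theorem 4(ii) applies. $\blacksquare$

\section{References}
\begin{enumerate}
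\item[\bf 1] Beirlant, J., Bouquiaux, C., Werker, B.J.M. (2006). Semiparametric lower bounds for tail index estimation. \emph{Journal of Statistical Planning and Inference} \textbf{136}, 705--729.
\item[\bf 2] Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Annals of Statistics} \textbf{29 (1)}, 266--294.
\item[\bf 3] Falk, M. (1995). LAN of extreme order statistics. \emph{Annals of the Institute of Statistical Mathematics} \textbf{47}, 693--717.
\item[\bf 4] Falk, M. (1998). Local asymptotic normality of truncated empirical processes. \emph{Annals of Statistics} \textbf{26 (2)}, 692--718.
\item[\bf 5] de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction.} New York: Springer.
\item[\bf 6] Janssen, A., Marohn, F. (1994). On statistical information of extreme order statistics, local extreme value alternatives, and Poisson point processes. \emph{Journal of Multivariate Analysis} \textbf{48}, 1--30.
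\item[\bf 7] Janssen, A., Milbrodt, H., Strasser, H. (1985). \emph{Infinitely Divisible Statistical Experiments.} Lecture Notes in Statistics 27. Springer.
\item[\bf 8] Kogut, N.S., Rodionov, I.V. (2021). On tests for distinguishing distribution tails. \emph{Teoriya Veroyatnostei i ee Primeneniya} \textbf{66 (3)}, 433--453.
\item[\bf 9] Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory.} New York: Springer.
\item[\bf 10] Oosterhoff, J., van Zwet, W.R. (1979). A note on contiguity and Hellinger distance. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}, 157--166. Dordrecht: Reidel.
\item[\bf 11] Rodionov, I.V. (2016). Discrimination between close hypotheses about Weibull and log-Weibull type distributions by the higher order statistics. arXiv:1606.08628.
\item[\bf 12] Rodionov, I.V. (2018a). On discrimination between classes of distribution tails. \emph{Problems of Information Transmission} \textbf{54 (2)}, 124--138.
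\item[\bf 13] Rodionov, I.V. (2018b). Discrimination of close hypotheses about the distribution tails using higher order statistics. \emph{Teoriya Veroyatnostei i ee Primeneniya} \textbf{63 (3)}, 447--467.
\item[\bf 14] Rodionov, I.V. (2024). Location- and scale-free procedures for distinguishing between distribution tail models. \emph{Electronic Journal of Statistics} \textbf{18 (2)}; arXiv:2301.03894.
\item[\bf 15] Roussas, G.G. (1972). \emph{Contiguity of Probability Measures: Some Applications in Statistics.} Cambridge University Press.
\item[\bf 16] Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions.} Cambridge University Press.
\end{enumerate}

\end{document}
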